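\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Expanding Unit-Time Windows Instead of Adding Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $k$ vehicles, free to start and stop anywhere, can service a set of requests whose time windows all have unit length. We ask how far the windows must be expanded before a polynomial-time algorithm can service every request with the same $k$ vehicles at the same speed. On a tree, for any fixed $\epsilon>0$, length $7+\epsilon$ suffices for every fixed $k$, and length $5+\epsilon$ suffices for one vehicle. Unless $\mathrm{P}=\mathrm{NP}$, both the fixed fleet and the tree are needed. When $k$ is part of the input, length $k^{1-\epsilon}$ does not suffice on trees of height three. For one vehicle, length $n^{1/2-\epsilon}$ does not suffice on series-parallel graphs, where $n$ counts nodes and requests.
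\end{abstract}

\section{Introduction}

In \cite{FW2}, Frederickson and Wittman considered requests with unit-time windows on a tree, under the promise that one vehicle can service them all. Their algorithm uses six vehicles. It expands the windows, finds two runs for the expanded windows, and pays for the expansion with shifted copies of each run. In \cite{FW1}, they kept a single vehicle and either gave up some of the requests or increased the speed.

In this paper we ask whether expansion alone is enough. The fleet and the speed stay as they are, every request must be serviced, and only the deadlines may move. Equivalently, we want to approximate the longest time that a request waits, also called the maximum flow time. The difficulty is that a vehicle may be busy at all times. If we lengthen its route by even a small fraction, it falls further and further behind.

The closest earlier work is that of Guo, Li, Luo, and Zhang \cite{Guo}, in which every request must be carried from one common depot after its release. For uncapacitated vehicles on a tree they obtain a constant ratio, even online and for any number of vehicles. For general metrics they rule out a ratio of $o(n)$ by repeating a hard traveling salesman instance. They also give a lower bound for planar graphs of bounded pathwidth, but only against online algorithms. In \cite{Krumke}, the problem without returns to a depot is studied online, for one vehicle on a line against a restricted adversary. In \cite{Bock}, a constant ratio is given for minimizing the maximum regret on a tree, which corresponds to releasing each request at its distance from the root. We know of no earlier constant ratio for our problem on trees.

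In Section~\ref{sec:blocks}, we define the problem and divide the requests into blocks, using a splitting rule from \cite{Guo}.

In Section~\ref{sec:fixed}, for any fixed $k$ we give a $(7+\epsilon)$-approximation for $k$ vehicles on a tree. The ratio is $5+\epsilon$ for one vehicle. With a common depot, any vehicle can take any trip, so it is enough to control the total work. Our vehicles may never meet, so we must control the accumulated work of each one separately.

In Section~\ref{sec:many}, we show that when $k$ is part of the input, it is NP-hard to achieve a ratio of $k^{1-\epsilon}$ on trees of height three. Thus the result of \cite{Guo} for arbitrary fleets depends on the depot.

In Section~\ref{sec:sp}, we show that for one vehicle it is NP-hard to achieve a ratio of $n^{1/2-\epsilon}$ on series-parallel graphs, by which we mean graphs of treewidth at most two.

Both reductions repeat a construction until a small loss becomes a long delay, as in \cite{Guo}. However, the traveling salesman problem is easy on these graphs \cite{CFN}, so the loss must have another source. We spread a formula over events so far apart in time that even the expanded windows do not overlap. Information passes from one event to the next in the number of vehicles working at a node, or in the parity of the number of trips made to it.

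\section{Periods and Blocks}
\label{sec:blocks}

The input to the \emph{Minimum Window Problem} is a connected undirected graph with nonnegative integer edge lengths, a number $k$ of unit-speed vehicles, and a set of requests. Request $j$ is located at a node $v_j$ and has an integer release time $r_j$. Let $d$ denote distance, and let $n$ be the number of nodes plus the number of requests. A \emph{schedule} gives each request a vehicle and a service time $s_j\ge r_j$, so that $|s_i-s_j|\ge d(v_i,v_j)$ whenever $i$ and $j$ have the same vehicle. As in \cite{FW1,FW2}, the problem is unrooted: vehicles start and stop anywhere. The \emph{wait} of the schedule is $\max_j(s_j-r_j)$, and $W^*$ is the least possible wait. If each vehicle keeps its order of service and services every request as early as possible, all service times are integers. In particular, $W^*$ is an integer.

In this section and the next, the graph is a tree and $0<\epsilon\le1$. We can decide whether $W^*=0$ by bipartite matching, since this asks for a cover by $k$ chains in the order given by $r_j-r_i\ge d(v_i,v_j)$. Otherwise we use binary search over integers $W\ge1$. For a ratio of $c$, it suffices to have a procedure that returns a schedule of wait at most $cW$ or fails, and that does not fail when $W^*\le W$. We scale so that $W=1$.

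Let $\eta=1/\lceil 2n^2/\epsilon\rceil$, and round all edge lengths and release times down to multiples of $\eta$. A schedule of wait at most 1 remains one if we round its service times down in the same way. Conversely, a schedule for the rounded instance becomes valid for the original if we delay the $i$th service of each vehicle by $in\eta$. This adds at most $\epsilon/2$ to the wait. From now on we work with the rounded instance. For the analysis, we fix a schedule $S^*$ of wait at most 1.

Let \emph{period} $t$ be the interval $[t,t+1)$, and let $Z_t$ be the set of requests released in it. Schedule $S^*$ services these in periods $t$ and $t+1$. Let \emph{phase} $i$ consist of periods $4i,\dots,4i+3$. Root the tree anywhere. A request is \emph{below} a node if it is located at that node or at a descendant, and it is below an edge if it is below the lower end.

We split each set $Z_{4i+1}$ by the rule of \cite{Guo}. For $j\in Z_{4i+1}$, walk from $v_j$ toward the root and stop at the first node that has a request of $Z_{4i}\cup Z_{4i+2}$ below it, or at the root if there is none. Call this node the \emph{contact} of $j$. Request $j$ is \emph{early} if some request of $Z_{4i}$ is below its contact, and it is \emph{late} otherwise. The \emph{blocks}
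\[
B_i=\{\text{late requests of }Z_{4i-3}\}\cup Z_{4i-2}\cup Z_{4i-1}\cup Z_{4i}\cup\{\text{early requests of }Z_{4i+1}\}
\]
partition the requests and do not depend on $S^*$. Every request that $S^*$ services in phase $i$ belongs to $B_i$ or $B_{i+1}$. Call phase $i$ \emph{active} if $B_i\cup B_{i+1}$ is not empty. There are at most $2n$ active phases.

\begin{lemma}\label{lem:split}
Let $X$ be the set of requests below a node $u$ that $S^*$ services in a given phase. If $S^*$ services all of $X$ in one period, then $X$ is contained in one block.
\end{lemma}

\begin{proof}
Take the phase to be 0 and the period to be $t$, so that $X\subseteq Z_{t-1}\cup Z_t$. If $t=0$ then $X\subseteq B_0$, and if $t=3$ then $X\subseteq B_1$. For the other cases, note that $X$ includes every request of $Z_0\cup Z_1\cup Z_2$ below $u$. If $X\subseteq Z_1$, then all its members have the same contact and hence the same block. Otherwise, every member of $X\cap Z_1$ has its contact in the subtree of $u$. If $t=1$, that subtree has no request of $Z_2$, so these members are early and $X\subseteq B_0$. If $t=2$, it has no request of $Z_0$, so they are late and $X\subseteq B_1$.
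\end{proof}

\section{A Fixed Number of Vehicles on a Tree}
\label{sec:fixed}

In this section we search among schedules in which different blocks share travel only on a subtree with few leaves. We first describe the search and then show that a good schedule of this kind exists.

An \emph{$m$-core} $K$ consists of the root and the paths from it to at most $m$ nodes. A \emph{branch} consists of an edge outside $K$ whose upper end is in $K$, together with everything below that edge. The \emph{entry} of request $j$ is the first node of $K$ on the path from $v_j$ to the root. For a set $X$ of requests, let $h_K(X)$ be twice the total length of the edges outside $K$ that have a member of $X$ below them. We omit $K$ when it is clear.

A \emph{$(\lambda,m)$-plan} has an $m$-core for each active phase, and at most one \emph{leg} for each vehicle in each period of such a phase. A leg $g$ in period $t$ has a first node $p_g$, a last node $q_g$, a subtree $A_g$ of the core containing both, and starting and ending times $a_g,b_g\in[t,t+8]$. Write $\ell_g=2|A_g|-d(p_g,q_g)$, where $|A_g|$ is the length of $A_g$. Each request of $B_i$ is assigned to a leg of phase $i-1$ or $i$, and $X_g$ denotes the set assigned to $g$. We require the following.
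\begin{enumerate}
\item[(P1)] If $j\in X_g$, then the entry of $j$ lies in $A_g$, and $r_j\le a_g\le b_g\le r_j+\lambda$.
\item[(P2)] If $g$ is in phase $i$, then $b_g-a_g\ge \ell_g+h(X_g\cap B_i)+h(X_g\cap B_{i+1})$.
\item[(P3)] If $g'$ is the next leg of the same vehicle, then $a_{g'}-b_g\ge d(q_g,p_{g'})$.
\end{enumerate}
The shortest walk from $p$ to $q$ that covers a subtree $A$ containing both has length $2|A|-d(p,q)$. Thus (P2) leaves time to visit $X_g$, and a plan yields a schedule of wait at most $\lambda$. Rounding the times of a plan down to multiples of $\eta$ preserves all the requirements.

Algorithm EXPAND looks for a plan as follows. An \emph{outline} of phase $i$ lists its core and the data $p_g,q_g,A_g,a_g,b_g$ of its legs. It also gives each leg two nonnegative allowances, one for $B_i$ and one for $B_{i+1}$, whose sum is at most $b_g-a_g-\ell_g$. All times and allowances are multiples of $\eta$. Outlines of phases $i-1$ and $i$ are \emph{compatible} if $B_i$ can be assigned to their legs so that (P1) holds and each $h(X_g\cap B_i)$ is within its allowance.

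We test compatibility by sweeping up the tree, much as in \cite{FW1}. Condition (P1) gives each request a list of permitted legs among the at most $8k$ available. For an assignment of the requests of $B_i$ below a node, we record only the set of legs used and, for each leg, the contribution to $h$ of the edges below the node. We compute all attainable records. The children of a node and the requests located at it are combined one at a time, by taking unions of the sets and sums of the contributions. Passing up an edge adds twice its length to each leg in the set whose core omits the edge. Records that exceed an allowance are discarded.

Finally, EXPAND uses dynamic programming over the active phases in order of time. A state consists of the current outline and, for each vehicle, the last node and ending time of its most recent leg, if any. A transition checks (P3) and, if the block between the two phases is not empty, compatibility.

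\begin{lemma}\label{lem:dp}
If a $(\lambda,m)$-plan exists, EXPAND finds one in $(n/\epsilon)^{O(km)}$ arithmetic operations.
\end{lemma}

\begin{proof}
Once the outlines are fixed, the assignments of different blocks are independent, and a nonempty block $B_i$ involves only the active phases $i-1$ and $i$. Hence every sequence of outlines accepted by the dynamic program yields a plan, and every rounded plan yields an accepted sequence. A subtree of an $m$-core is spanned by at most $m+1$ nodes, so a phase has $(n/\epsilon)^{O(km)}$ outlines. A sweep keeps at most $2^{8k}(8/\eta+1)^{8k}$ records at a node. The last node and ending time of a vehicle have $O(n^2/\eta)$ possible values.
\end{proof}

To construct plans, we start from $S^*$. Create a leg $g$ for each vehicle and each period in which it services something. Let $X^*_g$ be the set serviced, let $p_g$ and $q_g$ be the locations of its first and last members, and let $a^*_g$ and $b^*_g$ be their service times. These times satisfy (P3). Let $K^0$ be the $8k$-core formed by all the nodes $p_g,q_g$ of a phase. For any core $K\supseteq K^0$, let $A_g$ be the intersection of $K$ with the subtree spanning $X^*_g$. Since $p_g\in K$, the subtree $A_g$ contains the entry of every member of $X^*_g$, and the remaining edges of the spanning subtree are those counted by $h_K(X^*_g)$. Therefore
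\begin{equation}\label{eq:leg}
1\ge b^*_g-a^*_g\ge \ell_g+h_K(X^*_g).
\end{equation}
This falls short of (P2), which counts an edge outside the core separately for each block that needs it. We will reassign requests to make up the difference.

\begin{lemma}\label{lem:one}
If $k=1$, a $(5,8)$-plan exists.
\end{lemma}

\begin{proof}
Use the core $K^0$ in each phase. We describe phase 0 and name its legs by their periods. Call a request of $Z_1$ \emph{misplaced} if its contact is outside the core and it is either early and on leg 2, or late and on leg 1. For each contact $u$ of misplaced requests, choose a request below $u$, from $Z_0$ if they are early and from $Z_2$ if they are late. Move all of them to the leg of the chosen request. They have the same entry as that request.

Each leg now meets each branch in at most one block. Indeed, if the branch has a request of $Z_0\cup Z_2$, then within the branch legs 0 and 1 have only requests of $B_0$, and legs 2 and 3 have only requests of $B_1$. In any other branch nothing has moved, and legs 1 and 2 have only requests of $Z_1$, all with the same contact. Thus the last two terms of (P2) add up to $h(X_g)$.

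Let $\alpha$ be twice the length of the union of the paths from the misplaced early requests to their contacts. Define $\beta$ likewise for the late requests. Below an edge of such a path there is no request of $Z_0\cup Z_2$, and all requests of $Z_1$ have the same contact. It follows that paths to different contacts share no edge. It also follows that removing the misplaced requests lowers $h$ by at least $\alpha$ on leg 2 and by at least $\beta$ on leg 1. By \eqref{eq:leg}, $\alpha,\beta\le1$. A receiving leg already pays for the path from the contact to the core. Hence the net increases of $h$ on the four legs are at most
\[
\Delta_0=\alpha_0,\qquad \Delta_1=\alpha_1-\beta,\qquad \Delta_2=\beta_2-\alpha,\qquad \Delta_3=\beta_3,
\]
where $\alpha=\alpha_0+\alpha_1$ and $\beta=\beta_2+\beta_3$ are split according to the receiving leg. If period $t$ has no leg, then $\Delta_t=0$.

The sums $\sigma_t=\Delta_0+\dots+\Delta_{t-1}$ for $t=0,\dots,4$ are $0,\ \alpha_0,\ \alpha-\beta,\ -\beta_3,\ 0$. Set $a_t=a^*_t+\sigma_t+2$ and $b_t=b^*_t+\sigma_{t+1}+2$. Then (P2) follows from \eqref{eq:leg}. The time between consecutive legs is unchanged, even across phases, so (P3) holds. Leg $t$ runs within $[t+1,t+4]$, and all four legs run within $[2,6]$. A request of $Z_z$ is either still on leg $z$ or $z+1$, or has moved, in which case $z=1$. Either way its leg runs within $[z+1,z+5]$, which gives (P1).
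\end{proof}

With several vehicles, these moves could shift work from one vehicle to another in every phase. We instead move small bundles of requests and balance them with the following theorem of B\'ar\'any and Grinberg \cite{BG}. \emph{Let $C_1,C_2,\dots$ be subsets of the unit ball of a norm on $\mathbb{R}^D$, each with $0$ in its convex hull. Then there are $c_i\in C_i$ such that $\|c_1+\dots+c_j\|\le 2D$ for every $j$.}

\begin{lemma}\label{lem:many}
For every $k$, a $(7+\epsilon/2,m)$-plan exists with $m=8k+\lceil 512k^2/\epsilon\rceil$.
\end{lemma}

\begin{proof}
Let $\delta=\epsilon/(128k)$. We first choose the core of a phase. The \emph{usage} of an edge $e$ outside $K^0$ is the contribution of $e$ and the edges below it to $\sum_g h_{K^0}(X^*_g)$, summed over the legs of the phase. By \eqref{eq:leg}, the whole sum is at most $4k$. Call $e$ \emph{heavy} if its usage exceeds $\delta$. At most $4k/\delta$ heavy edges have no heavy edge below them. Adding the paths from the root to their lower ends gives an $m$-core $K\supseteq K^0$ that contains every heavy edge.

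Requests located in $K$ stay on their legs. In each branch, we divide the requests that $S^*$ services in this phase into at most two nonempty \emph{bundles}, according to block. The top edge of the branch is not heavy, so each bundle $Y$ has $h(Y)\le\delta$. A leg $g$ is \emph{eligible} for $Y$ if $X^*_g$ meets $Y$. In that case $A_g$ contains the common entry of the members of $Y$.

For each bundle $Y$ and each edge $f$ counted by $h(Y)$, charge twice the length of $f$ to a leg that services a member of $Y$ below $f$ in $S^*$. If $f$ is counted for both bundles of its branch, charge two different legs. This is possible, since otherwise a single leg would service every request below $f$ that is serviced in the phase, contrary to Lemma~\ref{lem:split}. Let $c(Y,g)$ be the total charge from $Y$ to $g$. Only eligible legs are charged, and
\begin{equation}\label{eq:charge}
\sum_g c(Y,g)=h(Y),\qquad \sum_Y c(Y,g)\le h(X^*_g).
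\end{equation}

Next we assign the bundles of all phases together. Index the coordinates of $\mathbb{R}^{4k}$ by a vehicle and a residue modulo 4. Let $\mathbf e_g$ be the unit vector for the vehicle and period of $g$, and let
\[
C_Y=\Big\{h(Y)\,\mathbf e_g-\sum_{g'}c(Y,g')\,\mathbf e_{g'}\ :\ g\text{ is eligible for }Y\Big\}.
\]
By \eqref{eq:charge}, $C_Y$ has 0 in its convex hull, and its members have maximum norm at most $\delta$. List the bundles in order of phase. The theorem of \cite{BG} selects an eligible leg for each bundle so that every partial sum has maximum norm at most $8k\delta$. Assign each bundle to its selected leg.

Let $\Delta_g$ be the sum of $h(Y)$ over the bundles assigned to $g$, minus $\sum_Yc(Y,g)$. The sum of $\Delta_g$ over the legs of one vehicle up to any period is a sum of four coordinates, each taken from one of the partial sums. Its absolute value is therefore at most $32k\delta=\epsilon/4$. Let $\sigma_g$ be the sum of $\Delta_{g'}$ over the legs $g'$ of the same vehicle that precede $g$, and set
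\[
a_g=a^*_g+\sigma_g+3+\epsilon/4,\qquad b_g=b^*_g+\sigma_g+\Delta_g+3+\epsilon/4.
\]
The time between consecutive legs is unchanged, so (P3) holds. By \eqref{eq:leg} and \eqref{eq:charge}, $b_g-a_g$ is at least $\ell_g$ plus the sum of $h(Y)$ over the bundles assigned to $g$, which is (P2).

It remains to check the times in (P1). In phase 0, a bundle from $B_0$ lies in $Z_{-1}\cup Z_0\cup Z_1$, and its eligible legs are in periods 0, 1, and 2. A bundle from $B_1$ lies in $Z_1\cup Z_2\cup Z_3$, and its eligible legs are in periods 1, 2, and 3. The other phases are alike. Thus every request of $Z_z$ is assigned to a leg $g$ in a period $t$ with $z-2\le t\le z+3$. Then $a_g\ge t+3\ge z+1$ and $b_g\le t+4+\epsilon/2\le z+7+\epsilon/2$.
\end{proof}

\begin{theorem}\label{thm:alg}
For every fixed $k$ and $0<\epsilon\le1$, algorithm EXPAND yields a polynomial-time $(7+\epsilon)$-approximation to the Minimum Window Problem with $k$ vehicles on a tree. For $k=1$ the ratio is $5+\epsilon$.
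\end{theorem}

\begin{proof}
If $W^*\le W$, then Lemma~\ref{lem:many}, or Lemma~\ref{lem:one} when $k=1$, provides a plan for the scaled and rounded instance. By Lemma~\ref{lem:dp} we find one, and undoing the rounding adds at most $\epsilon/2$ to its wait. With the binary search, the running time is $(n/\epsilon)^{O(k^3/\epsilon)}$ times a polynomial in the input length. For $k=1$ it is polynomial in $1/\epsilon$ as well.
\end{proof}

If one vehicle suffices for unit-time windows, we obtain a run of wait at most 6. Copies of this run started $0,1,\dots,5$ units earlier together service every request in its original window. Thus Theorem~\ref{thm:alg} contains the bound of \cite{FW2}, with all six vehicles on a single route. We do not claim that the constants 5 and 7 are best possible.

\section{Many Vehicles on a Tree}
\label{sec:many}

We now let $k$ be part of the input. Both of our reductions start from the following problem, which is NP-complete \cite{DD}. A formula $\phi$ in conjunctive normal form has $N$ variables. Each clause has three distinct variables, either all unnegated or all negated, and each variable occurs exactly twice unnegated and twice negated. The question is whether $\phi$ is satisfiable.

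Form a graph $H$ whose nodes, called \emph{stations}, are the literals, the clauses, and one more node $z$. Join each literal to its negation by a \emph{strict} edge. Join each clause to its three literals and to $z$ by ordinary edges. Let $E=O(N)$ be the number of edges. Set $b(u)=1$ for a literal and $b(u)=-1$ for a clause, and choose $b(z)$ so that the values sum to zero. A \emph{transfer} orients some of the edges, including every strict edge, so that outdegree minus indegree equals $b(u)$ at every station $u$.

\begin{lemma}\label{lem:transfer}
A transfer exists if and only if $\phi$ is satisfiable.
\end{lemma}

\begin{proof}
Given a satisfying assignment, orient each strict edge toward its false literal, and orient the other two edges of that literal toward their clauses. A clause receives 0, 1, or 2 edges. In these respective cases, orient its edge to $z$ inward, leave it unoriented, or orient it outward. All stations other than $z$ are now correct, and hence so is $z$. Conversely, given a transfer, declare the head of each strict edge false. Both other edges of a false literal must point to its clauses. At a clause with three false literals, outdegree minus indegree would be at most $-2$.
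\end{proof}

For a positive integer $F$, we build an instance in which a wait of at most $F$ forces a transfer. Let $D=E(F+3)$, and give each edge $e$ of $H$ its own multiple $t_e\in\{1,\dots,D\}$ of $F+3$. Let $k$ be $D$ times the number of stations, let $\Lambda=10D$, and let $M=6kD+4$. The tree has a root $o$ and, for each station $u$, a path $o,u',u$ of two unit edges. We call $u'$ the \emph{gate} of $u$. For each \emph{round} $j=1,\dots,M$ we create the following requests.
\begin{itemize}
\item For each station $u$ and each \emph{slot} $t=1,\dots,D$, there is a \emph{short} request of $u$, released at $j\Lambda+t$. It is at the gate of $u$ if $t=t_e$ for an edge $e$ incident to $u$. Otherwise it is at a new leaf joined to $u$ by a unit edge.
\item Each station $u$ has $D-b(u)$ \emph{long} requests if $j$ is odd, and $D$ if $j$ is even. The $i$th is released at $j\Lambda+\Lambda/2+i$, at a new leaf joined to $u$ by an edge of length $\Lambda/2-1$.
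\item For each strict edge $e$, there is a request at $o$, released at $j\Lambda+t_e$.
\end{itemize}

\begin{lemma}\label{lem:yes1}
If a transfer exists, then $W^*\le 2E+6$.
\end{lemma}

\begin{proof}
We ignore release times at first, and measure time in round $j$ from $j\Lambda$. In every odd round, for each station $u$ and slot $t$, one vehicle will be at $u$ at time $t$. Call it vehicle $(u,t)$. Every vehicle ends each round by \emph{departing} from a station on a round trip to a long request, which takes $\Lambda-2$ units. We describe an odd round and the even round after it.

If $t$ is not the slot of an oriented edge at $u$, then in both rounds vehicle $(u,t)$ makes a round trip to the short request of $u$ in slot $t$, and departs at time $t+2$. Now let $e$ be oriented from $u$ to $w$, and let $t=t_e$. In the odd round, vehicle $(w,t)$ departs at once. Vehicle $(u,t)$ travels to $w$, servicing the requests of slot $t$ at both gates and at $o$, and departs from $w$ at time $t+4$. In the even round they return to $w$ at times $t-2$ and $t+2$. The first to return travels to $u$, servicing the requests of slot $t$ on the way. Both depart at time $t+2$, one from $u$ and one from $w$. This restores the positions needed for the next odd round.

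Station $u$ has $D-b(u)$ departures in the odd round and $D$ in the even round. Each slot accounts for one of them, except that at most $E$ slots account for zero or two. Order the departures by slot and send the $i$th to the $i$th long request. Its slot $t$ satisfies $|t-i|\le E$, and it leaves during $[t,t+4]$. Thus every request is visited within $E+3$ units of its release time, before or after. Delaying all vehicles by $E+3$ gives the schedule.
\end{proof}

\begin{lemma}\label{lem:no1}
If $W^*\le F$, then a transfer exists.
\end{lemma}

\begin{proof}
Take a schedule with integer service times and wait at most $F$. Give a short request \emph{radius} 1 and a long request radius $\Lambda/2-1$. A request of radius $\rho$ serviced at time $s$ \emph{occupies} its vehicle during $[s-\rho,s+\rho]$. Two requests of radii $\rho$ and $\rho'$ at different nodes are at distance at least $\rho+\rho'$, with equality only if they belong to the same station or are both at gates. Two requests at the same gate are released at least $F+3$ apart, and so are serviced at least 3 apart. Hence the intervals that occupy one vehicle have disjoint interiors.

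Let $Q_j=[j\Lambda,j\Lambda+4D]$. The short intervals of round $j$ lie in $Q_j$. Since a station has at most $2D$ long requests in a round, the long intervals begin in $Q_j$ and end in $Q_{j+1}$, no later than $(j+1)\Lambda+3D$. Each round has $k$ short and $k$ long requests. The intervals therefore have total length $kM\Lambda$, and all lie in $[\Lambda,(M+1)\Lambda+3D]$. Within this range, the vehicles together are unoccupied for $3kD$ unit intervals with integer ends. There are $3kD+1$ odd values of $j$ with $3\le j<M$. For one of them, every vehicle is occupied throughout $[j\Lambda-\Lambda/2,\ j\Lambda+\Lambda/2]$.

During this time each vehicle passes through a long interval of round $j-1$, then zero or more short intervals of round $j$, and then a long interval of round $j$, with no gaps. For each station $u$, exactly $D$ vehicles begin with a request of $u$, and exactly $D-b(u)$ end with one. Consecutive requests in such a sequence are serviced exactly $\rho+\rho'$ apart. So a vehicle changes stations only by servicing two gate requests 2 units apart. Their release times differ by at most $F+2$, so they are the two gate requests of a single edge $e$. Orient $e$ in the direction of travel. This happens at most once for each edge, and counting vehicles shows that outdegree minus indegree is $b(u)$ at each $u$.

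Finally, let $e$ be strict. Its request at $o$ in round $j$ is serviced during $Q_j$, and thus between two consecutive services in one of these sequences. The distance from $o$ to a request of radius $\rho$ is $\rho$ if the request is at a gate and $\rho+2$ otherwise. So both services are at gates, one unit before and one unit after the service at $o$, and they orient some edge $e'$. Then $|t_e-t_{e'}|\le F+1$, and so $e'=e$.
\end{proof}

\begin{theorem}\label{thm:fleet}
For every fixed $\epsilon>0$, when $k$ is part of the input, it is NP-hard to approximate the Minimum Window Problem within $k^{1-\epsilon}$, or within $n^{1/3-\epsilon}$, on trees of height three.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:transfer}--\ref{lem:no1}, $W^*=O(N)$ if $\phi$ is satisfiable, and $W^*>F$ otherwise. We have $k=O(N^2F)$ and $n=O(kM)=O(N^5F^3)$. Take $F=N^c$ for a sufficiently large constant $c$. The instance has polynomial size, and for large $N$ the gap $\Omega(F/N)$ exceeds both stated ratios.
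\end{proof}

We leave open whether a ratio of $O(k)$ can be achieved on trees in time polynomial in both $n$ and $k$.

\section{A Single Vehicle on a Series-Parallel Graph}
\label{sec:sp}

We now return to one vehicle and allow treewidth two. Let $\phi$ be as in Section~\ref{sec:many}. A \emph{conflict} is a pair of occurrences of one variable, one unnegated and one negated. There are $4N$ conflicts, and each occurrence belongs to two.

We form a new graph $H$. For each conflict $c$ it has two \emph{ports}, $p_c$ and $q_c$. For each clause it has two stations joined by three internally disjoint paths, called \emph{strands}, one for each occurrence in the clause. The interior of a strand consists of a port, a new station, and another port, in that order. The two ports belong to the two conflicts $c$ of the occurrence. We use $p_c$ if the occurrence is unnegated and $q_c$ if it is negated. Thus every edge of $H$ joins a station to a port. Call a set $J$ of edges \emph{good} if every node has even degree in $J$ and, for each conflict $c$, some edge of $J$ meets $p_c$ or $q_c$.

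\begin{lemma}\label{lem:good}
A good set exists if and only if $\phi$ is satisfiable.
\end{lemma}

\begin{proof}
A set with even degrees consists of zero or two whole strands from each clause. It is good exactly when no two omitted strands form a conflict. In that case we can make all omitted occurrences true, and every clause has one. Conversely, given a satisfying assignment, omit exactly one true occurrence from each clause.
\end{proof}

For $\ell\in\{2,3\}$, an \emph{$\ell$-link} is a path of $\ell$ unit edges whose interior nodes are new and carry one request each. Given a positive integer $F$, let $D=4N(2F+19)$, and give each conflict $c$ its own multiple $t_c\in\{1,\dots,D\}$ of $2F+19$. A \emph{gadget} has a hub $o$, two nodes $p$ and $q$, and the stations of $H$. Its links are grouped into \emph{steps} $t=1,\dots,D$.
\begin{itemize}
\item Every step has two 3-links between $o$ and each station.
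\item Step $t_c$ also has two 3-links between $p$ and $q$. For each edge of $H$ from a station $u$ to $p_c$ it has a 2-link from $u$ to $p$, and likewise for $q_c$ and $q$.
\end{itemize}
The instance consists of $F+13$ gadgets that share only the hub. List all the steps in order, one gadget after another. The release time of every request in a step is the total length of the links in the earlier steps. Let $U=O(N)$ be the greatest total length of one step, and let $L$ be the total length of all links.

The graph has treewidth two. Indeed, replace the links by edges and merge parallel edges. Since no clause mixes negated and unnegated occurrences, each station is adjacent only to $o$ and to one of $p$ and $q$. Suppressing the stations and merging again leaves triangles that share $o$.

\begin{lemma}\label{lem:yes2}
If a good set $J$ exists, then $W^*\le3U$.
\end{lemma}

\begin{proof}
We make one tour from $o$ for each step. The tour uses each 3-link of the step once, apart from the postponements described next. It uses a 2-link of the step once if the corresponding edge is in $J$. Otherwise it uses the edge of that link at the station twice.

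Consider the steps of a gadget in order. If a station has odd degree in the current tour, counting any link postponed to it, postpone one of the station's two current links to $o$ until the next tour. The total degree of a station over all $D$ tours is even, so no postponement is needed in step $D$. The degrees of $p$ and $q$ in each tour are even because $J$ has even degree at the ports. Hence the degree of $o$ is even too. Each station keeps a link to $o$ in every tour. In step $t_c$, the nodes $p$ and $q$ are joined to each other and, since $J$ is good, to a station. Thus the chosen edges do form an Euler tour.

Run the tours one after another, starting at time $U$. Each link accounts for exactly its own length of travel, and the links postponed from one step have total length at most $U$. The tour of a step released at time $r$ therefore begins during $[r,r+U]$. All requests of the step are serviced in that tour or the next, by time $r+3U$.
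\end{proof}

\begin{lemma}\label{lem:no2}
If $W^*\le F$, then a good set exists.
\end{lemma}

\begin{proof}
Take a schedule of wait at most $F$, and let the vehicle follow shortest paths and stand still only at nodes. All services occur during $[0,L+F]$, and every node is within distance 6 of $o$. So the route extends to a closed walk from $o$ of duration at most $L+F+12$.

A \emph{visit} to a link lasts from entering it until next reaching one of its ends. A visit takes at least two edge traversals, and one that takes exactly two reaches only one interior node. Hence the walk makes at least $\ell$ edge traversals in each $\ell$-link. If it makes exactly $\ell$, then it visits the link only once, and when $\ell=3$ it crosses from one end to the other. It follows that the additional traversals and the time spent standing total at most $F+12$. Choose a gadget with no additional traversal, and let $J$ consist of the edges of $H$ whose 2-links in this gadget are crossed from one end to the other.

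Suppose the walk passes from one link to another at $p$ or $q$. The requests of both links are serviced during these two consecutive visits, which last at most $6+(F+12)$ units. Their release times therefore differ by at most $2F+18$, so both links belong to the same step $t_c$. Consequently the walk remains a closed walk if we split $p$ and $q$ into the ports $p_c$ and $q_c$, each keeping the links of its own step.

A closed walk has even degree at every node. At a station or a port, the 3-links contribute an even number, and a 2-link that is not crossed contributes 0 or 2. Thus $J$ has even degrees. To service the 3-links between $p_c$ and $q_c$, the walk must get from $o$ to one of these ports. It can do so only by crossing a 2-link that ends at one of them. Thus $J$ is good.
\end{proof}

\begin{theorem}\label{thm:sp}
For every fixed $\epsilon>0$, it is NP-hard to approximate the Minimum Window Problem within $n^{1/2-\epsilon}$ for one vehicle on series-parallel graphs with unit edge lengths.
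\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:good}--\ref{lem:no2}, $W^*=O(N)$ if $\phi$ is satisfiable, and $W^*>F$ otherwise. The instance has $n=O(FDN)=O(N^2F^2)$. With $F=N^c$ for a sufficiently large constant $c$, its size is polynomial, and for large $N$ the gap $\Omega(F/N)$ exceeds $n^{1/2-\epsilon}$.
\end{proof}

\end{document}
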